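\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\im}{\mathbin{\triangleright}}
\newcommand{\ic}{\mathbin{\square}}

\title{Epilimits of convex polynomials and their Moreau envelopes}
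\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Planiden and Wang proved that a proper, lower semicontinuous, convex function on $\R^n$ is generalized linear-quadratic exactly when its Moreau envelope is quadratic. We show that this is the case $d=2$ of a theorem that holds in every even degree $d$ and on every real Hilbert space. Let $\G_d$ be the class of proper, lower semicontinuous functions obtained by partial minimization of convex polynomials of degree at most $d$. On $\ell^2$, we identify $\G_d$ with the class of proper epilimits of continuous convex polynomials of degree at most $d$. The main theorem states that a proper, lower semicontinuous function, not assumed convex, belongs to $\G_d$ if and only if its Moreau envelope does. The proof splits the Fenchel conjugate into a quadratic form and a convex remainder of subquadratic growth. Applications include a rigidity theorem with sharp exponent $d/(d-1)$ and a characterization of generalized linear-quadratic functions by duality.
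\end{abstract}

\section{Introduction}\label{sec:intro}

The Moreau envelope \cite{moreau} replaces a convex function $f$ by a smooth function $e_rf$ with the same minimizers. Since $f$ can be recovered from $e_rf$ by deconvolution \cite{hu}, one may ask which algebraic structure passes between the two functions in both directions. Planiden and Wang \cite[Section 4.5.1]{pw} answered this question for quadratic structure on $\R^n$. They showed that a proper, lower semicontinuous (lsc), convex function has a quadratic envelope if and only if it is generalized linear-quadratic, which amounts to being quadratic on an affine subspace and infinite elsewhere. They also showed that a convex quadratic function is an envelope with prox-parameter $r$ if and only if its Hessian has norm at most $r$, and that their class is closed under proper epilimits and under conjugation \cite[Section 5.3]{pw}.

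Several related results are known. A convex function is piecewise linear-quadratic exactly when its envelope is \cite[Proposition 12.30]{rw}. Epilimits of nonnegative quadratic forms are quadratic forms in infinite dimensions as well \cite[Theorem 11.10]{dalmaso}. For prox-regular functions, Poliquin and Rockafellar \cite{pr}, and more recently Khanh, Mordukhovich, Phat and Viet \cite{kmpv}, relate generalized quadratic second-order epiderivatives to Hessians of the envelope. All of these results concern degree two, and we know of no counterpart for a fixed higher degree.

There are two obstacles in higher degree. The envelope of $x^4$ is not a polynomial, and an epilimit of convex quartics need not be a polynomial on its domain (Example \ref{ex:limit}). Both are removed by admitting auxiliary variables. We denote by $\G_d$ the class of proper, lsc functions on a real Hilbert space $H$ that have the form
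$$f(x)=\inf\{g(y):Ay=x\},$$
where $A$ is affine and $g$ is a convex polynomial of degree at most $d$. On $\R^n$, the class $\G_2$ is that of \cite{pw}, and its finite members are the convex quadratic functions. For every even $d$, we prove the following.
\begin{enumerate}
\item[(i)] A proper, lsc function $f$ belongs to $\G_d$ if and only if $e_rf$ belongs to $\G_d$ (Theorem \ref{thm:main}). Convexity of $f$ is not assumed.
\item[(ii)] A finite function $\varphi\in\G_d$ is a Moreau envelope with prox-parameter $r$ if and only if $\liminf_{t\to\infty}\varphi(tx)/t^2\leq\frac r2\|x\|^2$ for every $x$ (Theorem \ref{thm:which}).
\item[(iii)] The class $\G_d$ is closed under proper epilimits. On $\ell^2$ it consists exactly of the proper epilimits of continuous convex polynomials of degree at most $d$. On $\R^n$ those limits are the members of $\G_d$ for which $y$ can be taken in $\R^n$ (Theorem \ref{thm:limits}).
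\item[(iv)] If $f$ and $f^*$ both belong to $\bigcup_d\G_d$, then $f\in\G_2$ (Theorem \ref{thm:selfdual}).
\end{enumerate}
Statement (i) is the main result. For $d=2$ and $H=\R^n$, statements (i) and (ii) give the two main characterizations of \cite{pw}.

The substantial direction of (i) leads from $e_rf$ back to $f$. In the dual space one has to subtract a quadratic from $(e_rf)^*$, and the subtraction has no evident meaning for a polynomial in auxiliary variables. We show that the directions along which a convex polynomial is quadratic split off as a direct summand, and that the other summand contributes only $o(t^2)$ to the conjugate along each ray. The subtraction therefore takes place entirely in the quadratic summand. This depends on the kernel of the envelope: with a quartic kernel the result is false (Example \ref{ex:kernel}).

Our analysis of convex polynomials has some precedents. In finite dimensions, the directions along which a convex polynomial is \emph{affine} are known to split off; see Slot, Steurer and Wiedmer \cite[Theorem 1.3]{ssw} for an effective version, and \cite[Section 2]{fw} for the relation between directions of bounded degree and growth. The proof of uniform convexity in Lemma \ref{lem:completion} adapts an argument that Gonzalo, Jaramillo and Y\'a\~nez \cite[Theorem 2]{gjy} gave for polynomial norms.

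Section \ref{sec:prelim} fixes notation and recalls the facts that we need. Section \ref{sec:epi} introduces $\G_d$ and determines the epilimits of convex polynomials. Section \ref{sec:main} develops the splitting, describes the Fenchel conjugates and proves the characterizations of Moreau envelopes. Applications are in Section \ref{sec:app}, and Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $H$ is a real Hilbert space, $q=\frac12\|\cdot\|^2$, and $d\geq2$ is an even integer. A function is \emph{proper} if it is finite somewhere and never equals $-\infty$. The set of proper, lsc, convex functions on $H$ is $\Gamma_0(H)$. We write $f^*$ for the Fenchel conjugate, $\partial f$ for the subdifferential, $\ic$ for infimal convolution and $\iota_C$ for the indicator function of $C$.

A function $f$ is \emph{centred} if $f\geq0$ and $f(0)=0$. The conjugate of a centred function is centred. Any $f\in\Gamma_0(H)$ can be centred by choosing $a$ and $v\in\partial f(a)$ and passing to
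\begin{equation}\label{eq:centre}
f(a+\cdot)-f(a)-\langle v,\cdot\rangle.
\end{equation}

A real function on a real vector space $Y$ is a \emph{polynomial of degree at most $d$} if its restriction to each finite-dimensional subspace is one. A \emph{quadratic form} is a function $y\mapsto B(y,y)$ with $B$ symmetric and bilinear. Polynomials and linear maps are not assumed continuous unless we say so. For an affine map $A:Y\to H$ and $g:Y\to\R$, we set
$$(A\im g)(x)=\inf\{g(y):Ay=x\},\qquad\inf\varnothing=\infty.$$

We use two classical results of functional analysis.

\begin{fact}[Milman--Pettis]\emph{\cite[Theorem 3.31]{brezis}}\label{fact:mp}
Every uniformly convex Banach space is reflexive.
\end{fact}

\begin{fact}[Hahn--Banach]\emph{\cite[Theorem III.5]{rs}}\label{fact:hb}
Let $p$ be a finite convex function on a real vector space. A linear functional that is majorized by $p$ on a subspace has a linear extension to the whole space that is majorized by $p$.
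\end{fact}

\subsection{Moreau envelopes}

\begin{df}
The \emph{Moreau envelope} of a proper function $f$ on $H$, with prox-parameter $r>0$, is
$$e_rf(x)=\inf_{y\in H}\{f(y)+rq(y-x)\}.$$
\end{df}
Expanding the square gives
\begin{equation}\label{eq:envconj}
e_rf(x)=rq(x)-(f+rq)^*(rx).
\end{equation}
Applying \eqref{eq:envconj} to both sides, one checks that for $\rho<r$,
\begin{equation}\label{eq:shift}
e_rf(x)+\frac{r\rho}{r-\rho}\,q(x)=e_{r-\rho}(f+\rho q)\Big(\frac{r}{r-\rho}\,x\Big).
\end{equation}

\begin{fact}\emph{\cite[Chapters 12, 13 and 16]{bc}}\label{fact:env}
Let $f\in\Gamma_0(H)$ and $r>0$. Then $e_rf$ is finite, convex and differentiable with $r$-Lipschitz gradient, and $(e_rf)^*=f^*+q/r$. The infimum defining $e_rf(x)$ is attained at a unique point $\Prox_f^r(x)$, which lies in $\dom\partial f$.
\end{fact}

The next lemma allows us to dispense with convexity assumptions. Results of this kind are known, see \cite{wang} for $\R^n$, and we include the short proof.

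\begin{lem}\label{lem:unique}
Let $f$ be proper and lsc, and let $\tilde f\in\Gamma_0(H)$. If $e_rf=e_r\tilde f$, then $f=\tilde f$.
\end{lem}
\begin{proof}
Put $F=f+rq$ and $\tilde F=\tilde f+rq$. By \eqref{eq:envconj}, $F^*=\tilde F^*$, so $F\geq F^{**}=\tilde F$. Let $u\in\partial\tilde F(x)$, and choose $x_k$ such that
$$F(x_k)-\langle u,x_k\rangle\to-F^*(u)=\tilde F(x)-\langle u,x\rangle.$$
Since $F\geq\tilde F$ and $\tilde F$ is strongly convex, the left side is at least $\tilde F(x)-\langle u,x\rangle+rq(x_k-x)$. Hence $x_k\to x$, and lower semicontinuity gives $F(x)\leq\tilde F(x)$. Thus $F=\tilde F$ on $\dom\partial\tilde F$.

For arbitrary $x\in\dom\tilde F$, the points $z_k=\Prox^k_{\tilde F}(x)\in\dom\partial\tilde F$ satisfy $\tilde F(z_k)+kq(z_k-x)\leq\tilde F(x)$. As $\tilde F$ is bounded below, $z_k\to x$. Therefore $F(x)\leq\liminf_kF(z_k)\leq\tilde F(x)$.
\end{proof}

\subsection{Epiconvergence}

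\begin{df}
A sequence $(f_k)$ \emph{epiconverges} to $f$ if for every $x\in H$,
\begin{itemize}
\item[(E1)] $\liminf_kf_k(x_k)\geq f(x)$ whenever $x_k\to x$, and
\item[(E2)] $\limsup_kf_k(x_k)\leq f(x)$ for some $x_k\to x$.
\end{itemize}
It \emph{Mosco converges} to $f$ if, in addition, (E1) holds for weakly convergent sequences.
\end{df}

Both types of convergence are preserved by translations and by the addition of a continuous affine function. Epiconvergence is preserved by the addition of any continuous function.

\begin{fact}\emph{\cite[Chapters 4, 6 and 8]{dalmaso}}\label{fact:closed}
Epilimits are lsc. For any sequence $(f_k)$, the set of pairs $(x,\alpha)\in H\times\R$ such that $\limsup_kf_k(x_k)\leq\alpha$ for some $x_k\to x$ is closed.
\end{fact}

\section{Epigraphical limits of convex polynomials}\label{sec:epi}

We begin with an example that shows what kind of limit to expect.

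\begin{ex}\label{ex:limit}
Let $\theta(t)=t^4$. The convex quartics $p_k(x_1,x_2)=(kx_2)^4+\frac12(x_1-kx_2)^2$ epiconverge on $\R^2$ to $e_1\theta(x_1)+\iota_{\{0\}}(x_2)$, and $e_1\theta$ is not a polynomial.
\end{ex}
\begin{proof}
Condition (E1) follows from $p_k(x_1,x_2)\geq\max\{e_1\theta(x_1),(kx_2)^4\}$. For (E2), use the points $(x_1,\Prox^1_\theta(x_1)/k)$. Finally, $0<e_1\theta(t)\leq\min\{t^4,t^2/2\}$ for $t\neq0$, and no polynomial satisfies these bounds.
\end{proof}

\begin{df}
A proper, lsc function $f$ on $H$ is a \emph{generalized convex polynomial of degree at most $d$} if $f=A\im g$, where $Y$ is a real vector space, $A:Y\to H$ is affine and $g$ is a convex polynomial of degree at most $d$ on $Y$. The set of these functions is $\G_d$. For $m\in\N$, those that have a representation with $\dim Y\leq m$ form the set $\G_d^m$. We put $\G_d^\infty=\G_d$ and $\G_d^{\fin}=\bigcup_{m\in\N}\G_d^m$.
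\end{df}

Clearly $\G_d\subseteq\Gamma_0(H)$. Each class $\G_d^m$ is invariant under translations and dilations of the variable. It is also stable under the addition of a continuous convex polynomial $p$ of degree at most $d$, because $(A\im g)+p=A\im(g+p\circ A)$. In particular, the operation \eqref{eq:centre} does not affect membership.

Case (b) of the following lemma is needed only in Section \ref{sec:nonconvex}.

\begin{lem}\label{lem:limit}
Let $m\in\N\cup\{\infty\}$ and $f_k=A_k\im g_k$, where $A_k:Y_k\to H$ is affine and $\dim Y_k\leq m$. Assume that either
\begin{itemize}
\item[(a)] every $g_k$ is a convex polynomial of degree at most $d$, or
\item[(b)] every $g_k$ is a polynomial of degree at most $3$.
\end{itemize}
If $(f_k)$ epiconverges to a proper function $f$, then $f=A\im g$, where $g$ is a polynomial of the same type on a space of dimension at most $m$, and the infimum is attained for every $x\in\dom f$.
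\end{lem}
\begin{proof}
Let $Y$ be the set of sequences $y=(y_k)\in\prod_kY_k$ such that $(A_ky_k)$ converges and $(g_k(y_k))$ is bounded. By (E1) and (E2), for each $x\in\dom f$ there is $y\in Y$ with
\begin{equation}\label{eq:recovery}
A_ky_k\to x,\qquad g_k(y_k)\to f(x).
\end{equation}

We claim that $Y$ contains the line through any two of its points $y,y'$. Put $\pi_k(s)=g_k((1-s)y_k+sy_k')$. For each $s\in\R$ the sequence $A_k((1-s)y_k+sy_k')$ converges, so (E1) and properness of $f$ give $\liminf_k\pi_k(s)>-\infty$. Let $|\pi_k|$ be the sum of the absolute values of the coefficients of $\pi_k$. If $|\pi_k|\to\infty$ along a subsequence, then a further subsequence of $\pi_k/|\pi_k|$ converges to a nonzero polynomial $\pi\geq0$ with $\pi(0)=\pi(1)=0$. In case (a), $\pi$ is convex and so vanishes on $[0,1]$. In case (b), $\pi$ has degree at most $3$ and two double roots. Both are impossible. Thus $(|\pi_k|)$ is bounded, which proves the claim.

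So $Y$ is a nonempty affine subspace. After translating each $Y_k$, we may assume that it is a linear subspace. Following the usual ultraproduct construction, fix a free ultrafilter $\U$ on $\N$ and define
$$Ay=\lim_kA_ky_k,\qquad g(y)=\lim_\U g_k(y_k).$$
On a finite-dimensional subspace of $Y$, the polynomials $y\mapsto g_k(y_k)$ are pointwise bounded and have bounded degree. Their coefficients are therefore bounded, and converge along $\U$. Hence $g$ is a polynomial of the required type. We have $g\geq f\circ A$ by (E1). Together with \eqref{eq:recovery}, this gives $f=A\im g$ with attainment.

It remains to reduce the dimension when $m<\infty$. Let $N$ be the subspace of all $z\in Y$ such that $A(y+sz)=Ay$ and $g(y+sz)=g(y)$ for all $y\in Y$ and $s\in\R$. Let $E\subseteq Y$ be a subspace of dimension $m+1$, equipped with any norm. The coordinate map $E\to Y_k$ has a unit vector $z^{(k)}$ in its kernel, and $z=\lim_\U z^{(k)}$ is a unit vector of $E$. Fix $y\in Y$ and $s\in\R$. On bounded subsets of $E+\R y$, the maps $w\mapsto g_k(w_k)$ and $w\mapsto A_kw_k$ converge uniformly along $\U$ to $g$ and $A$. Evaluating them at $y+sz^{(k)}$ gives $g(y+sz)=g(y)$ and $A(y+sz)=Ay$. Thus $N$ meets every such $E$ nontrivially, so $\dim(Y/N)\leq m$. We replace $Y$ by $Y/N$.
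\end{proof}

\begin{cor}\label{cor:centred}
If $f\in\G_d^m$ is centred, then $f=T\im g$ with attainment on $\dom f$, where $T$ is linear and $g$ is a centred convex polynomial of degree at most $d$ on a space of dimension at most $m$.
\end{cor}
\begin{proof}
Apply Lemma \ref{lem:limit} to the constant sequence $f$, and move the origin to a point $y_0$ with $Ay_0=0$ and $g(y_0)=0$. Note that $g\geq f\circ A\geq0$.
\end{proof}

\begin{thm}\label{thm:limits}
For each $m\in\N\cup\{\infty\}$, every proper epilimit of a sequence in $\G_d^m$ belongs to $\G_d^m$. If $H$ is separable and $m=\dim H$, then the following are equivalent for a proper function $f$:
\begin{itemize}
\item[(i)] $f$ is a Mosco limit of continuous convex polynomials of degree at most $d$;
\item[(ii)] $f$ is an epilimit of continuous convex polynomials of degree at most $d$;
\item[(iii)] $f\in\G_d^m$.
\end{itemize}
\end{thm}
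\begin{proof}
The first statement follows from Lemma \ref{lem:limit} and Fact \ref{fact:closed}. It yields (ii)$\Rightarrow$(iii), since $p=\Id\im p$. The implication (i)$\Rightarrow$(ii) is trivial.

(iii)$\Rightarrow$(i) We may assume that $f$ is centred, and write $f=T\im g$ as in Corollary \ref{cor:centred}, with $g$ defined on $Y$. Choose $y_1,y_2,\ldots\in Y$ such that the pairs $(Ty_i,g(y_i))$ are dense in $\{(Ty,g(y)):y\in Y\}\subseteq H\times\R$. Give $Y_k=\Span\{y_1,\ldots,y_k\}$ a Euclidean norm $|\cdot|_k$ with $|y_i|_k\leq1/k$ for $i\leq k$. Since $\dim Y_k\leq\dim H$, there is an injective linear map $T_k:Y_k\to H$ with $\|T_ky-Ty\|\leq|y|_k/k$ on $Y_k$. Write $x\in H$ uniquely as $x=T_ky+z$ with $z\perp\ran T_k$, and define
$$p_k(x)=g(y)+|y|_k^2+k\|z\|^2.$$
This is a continuous convex polynomial of degree at most $d$.

For fixed $i$ we have $T_ky_i\to Ty_i$ and $p_k(T_ky_i)\to g(y_i)$, so (E2) follows from Fact \ref{fact:closed}. Now let $x_k=T_ky^k+z^k$ converge weakly to $x$, and consider a subsequence along which $p_k(x_k)$ is bounded. Along it, $|y^k|_k$ is bounded and $z^k\to0$, so $x_k-Ty^k\to0$. Since $f$ is weakly lsc,
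$$f(x)\leq\liminf f(Ty^k)\leq\liminf g(y^k)\leq\liminf p_k(x_k).\qedhere$$
\end{proof}

In degree two, the auxiliary variables can be eliminated.

\begin{prop}\label{prop:two}
A proper, lsc function $f$ belongs to $\G_2$ if and only if $\dom f$ is an affine subspace on which $f$ is a convex polynomial of degree at most $2$. In particular, the finite members of $\G_2$ are the continuous convex quadratic functions.
\end{prop}
\begin{proof}
For sufficiency, take for $Y$ the linear subspace parallel to $\dom f$. For necessity, assume that $f$ is centred and apply Corollary \ref{cor:centred}. Then $g(y)=B(y,y)$ is a nonnegative quadratic form. A point $y$ minimizes $g$ on $y+\ker T$ exactly when $B(y,\cdot)$ vanishes on $\ker T$. Such points form a subspace $Y_0$, and $TY_0=\dom f$ by attainment. If $L:\dom f\to Y_0$ is a linear right inverse of $T$, then $f=g\circ L$ on $\dom f$. The last statement holds because finite members of $\Gamma_0(H)$ are continuous.
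\end{proof}

On $\R^n$, therefore, $\G_2$ is the class of convex generalized linear-quadratic functions of \cite{pw}.

\section{Generalized convex polynomials on a Hilbert space}\label{sec:main}

We first study the polynomial $g$ in a representation $f=T\im g$. We then transfer what we find to $f^*$, and from there to Moreau envelopes.

\subsection{Quadratic directions of a convex polynomial}

\begin{lem}\label{lem:kappa}
There is $\kappa=\kappa(d)\geq1$ such that every centred convex polynomial $p(s)=\sum_{j=2}^dp_js^j$ on $\R$ satisfies $\sum_j|p_j|\leq\kappa p(1)$. Consequently, every centred convex polynomial $g$ of degree at most $d$ on a vector space $Y$ satisfies
\begin{equation}\label{eq:scale}
g(sy)\leq\kappa\max\{s^2,|s|^d\}\,g(y)\qquad\forall s\in\R,\ y\in Y.
\end{equation}
\end{lem}
\begin{proof}
The centred convex polynomials with $\sum_j|p_j|=1$ form a compact set. On this set $p(1)>0$, for otherwise $p$ would vanish on $[0,1]$. This gives $\kappa$. For \eqref{eq:scale}, take $p(s)=g(sy)$.
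\end{proof}

\begin{df}
A \emph{normal pair} $(Y,g)$ consists of a reflexive Banach space $Y$ and a centred convex polynomial $g$ of degree at most $d$ on $Y$ such that, for some $c,C>0$,
\begin{equation}\label{eq:normal}
c\|y\|^2-C\leq g(y)\leq C(1+\|y\|^d)\qquad\forall y\in Y.
\end{equation}
A vector $v$ is a \emph{quadratic direction} if $g(sv)=s^2g(v)$ for all $s\in\R$, or equivalently if $g(sv)=O(s^2)$ as $|s|\to\infty$. A normal pair is \emph{reduced} if $0$ is its only quadratic direction. We allow $Y=\{0\}$.
\end{df}

In a normal pair, $g$ is convex and bounded on bounded sets, hence Lipschitz on bounded sets. Conjugating \eqref{eq:normal} gives, for some $c'>0$,
\begin{equation}\label{eq:dualbounds}
c'\|\xi\|^{d/(d-1)}-C\leq g^*(\xi)\leq C+\frac{\|\xi\|^2}{4c}\qquad\forall\xi\in Y^*.
\end{equation}

\begin{lem}\label{lem:completion}
Let $g_0$ be a centred convex polynomial of degree at most $d$ on a vector space $Y_0$. There are a normal pair $(Y,g)$ and a linear map $J:Y_0\to Y$ with dense range such that $g_0=g\circ J$.
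\end{lem}
\begin{proof}
Let $G(y)=g_0(y)+g_0(-y)$, and let $\|\cdot\|$ be the gauge of the symmetric, convex, absorbing set $\{G\leq1\}$. If $\|z\|=0$, then the polynomial $s\mapsto g_0(sz)$ is bounded, hence zero. Convexity then gives $0\leq g_0(y+sz)\leq\frac12g_0(2y)$, so $g_0(y+sz)$ does not depend on $s$. Passing to a quotient, we may assume that $\|\cdot\|$ is a norm.

If $\|y\|=1$, then $G(y)=1$, and \eqref{eq:scale} with $s=-1$ gives $1/(1+\kappa)\leq g_0(y)\leq1$. Using \eqref{eq:scale} again,
$$\frac{\|y\|^2}{\kappa(1+\kappa)}\leq g_0(y)\leq\kappa\|y\|^d\qquad\text{for }\|y\|\geq1.$$
Also $0\leq g_0\leq1$ on the unit ball, so $g_0$ satisfies \eqref{eq:normal}. In particular, $g_0$ is Lipschitz on bounded sets and extends continuously to a function $g$ on the completion $Y$. The extension is centred and convex, and it satisfies \eqref{eq:normal}. It is a polynomial of degree at most $d$, because for $y_1,\ldots,y_n\in Y$ the function $(s_i)\mapsto g(\sum_is_iy_i)$ is a pointwise limit of such polynomials on $\R^n$.

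By Fact \ref{fact:mp}, it remains to show that the norm is uniformly convex, and it suffices to do so on $Y_0$. Let $\|x\pm y\|\leq1$ and $\|y\|\geq\varepsilon$, where $0<\varepsilon\leq1$. The polynomial
$$p(s)=G(x+sy)+G(x-sy)-2G(x)$$
is centred and convex. For $s=3/\varepsilon$ we have $\|x\pm sy\|\geq2$, so $G(x\pm sy)\geq2$ by convexity, and $p(s)\geq2$. By \eqref{eq:scale},
$$2\kappa^{-1}(\varepsilon/3)^d\leq p(1)\leq2(1-G(x))\leq2\Lambda(1-\|x\|),$$
where $\Lambda$ is a Lipschitz constant of $G$ on the unit ball. Thus $\|x\|\leq1-(\varepsilon/3)^d/(\kappa\Lambda)$, as required.
\end{proof}

\begin{prop}[Splitting]\label{prop:split}
Let $(Y,g)$ be a normal pair. Its quadratic directions form a closed subspace $V$, and there is a closed subspace $W$ such that $Y=V\oplus W$ and
$$g(v+w)=g(v)+g(w)\qquad\forall v\in V,\ w\in W.$$
With $h=g|_W$, the pair $(W,h)$ is reduced, and there is a nonnegative quadratic form $R_0$ on $Y^*$ such that
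\begin{equation}\label{eq:gstar}
g^*(\xi)=R_0(\xi)+h^*(\xi|_W)\qquad\forall\xi\in Y^*.
\end{equation}
\end{prop}
\begin{proof}
The set $V$ is closed by continuity of $g$. It is a subspace because $g(s(v+v'))\leq\frac12g(2sv)+\frac12g(2sv')$. Let $B$ be the Hessian of $g$ at $0$, that is, the symmetric bilinear form
$$B(y,y')=\partial_s\partial_t\,g(sy+ty')\big|_{s=t=0}.$$
Lemma \ref{lem:kappa} gives $0\leq B(y,y)\leq2\kappa g(y)$. By \eqref{eq:normal} and the Cauchy--Schwarz inequality, $B$ is bounded.

Fix $v\in V$ and $y\in Y$, and put $\pi(s,t)=g(sv+ty)$. By convexity,
$$0\leq\pi(s,t)\leq2s^2g(v)+\tfrac12g(2ty).$$
Hence $\pi(s,t)=\alpha(t)s^2+\beta(t)s+\gamma(t)$ with polynomials $\alpha,\beta,\gamma$, where $\gamma(t)=g(ty)$ and $0\leq\alpha\leq2g(v)$. Being bounded, $\alpha$ is constant. From $\pi(s,0)=s^2g(v)$ we get $\alpha\equiv g(v)$ and $\beta(0)=0$. Convexity in $t$ says that $\beta''(t)s+\gamma''(t)\geq0$ for all $s\in\R$, which forces $\beta''\equiv0$. Thus $\beta(t)=tB(v,y)$, and
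\begin{equation}\label{eq:cross}
g(v+y)=g(v)+B(v,y)+g(y).
\end{equation}

For $v\in V$, we have $\frac12B(v,v)=g(v)=\lim_{s\to\infty}g(sv)/s^2\geq c\|v\|^2$. So $B$ makes $V$ a Hilbert space, with a norm equivalent to the given one. Let
$$W=\{w\in Y:B(v,w)=0\ \ \forall v\in V\}.$$
By the Riesz representation theorem in $(V,B)$, for each $y\in Y$ there is a unique $v\in V$ with $y-v\in W$. Hence $Y=V\oplus W$, and \eqref{eq:cross} gives the splitting. The pair $(W,h)$ is normal since $W$ is closed, and reduced since $V\cap W=\{0\}$. Finally, \eqref{eq:gstar} holds with $R_0(\xi)=\sup_{v\in V}\{\xi(v)-\frac12B(v,v)\}$, which is half the squared norm of $\xi|_V$ in the dual of the Hilbert space $(V,B)$.
\end{proof}

In infinite dimensions, the growth of a reduced polynomial need not be uniformly superquadratic, as $h(w)=\sum_i(w_i^2+w_i^4)$ on $\ell^2$ shows. Reflexivity still gives the following estimate along rays.

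\begin{lem}\label{lem:subquad}
If $(W,h)$ is reduced, then $\lim_{t\to\infty}h^*(t\xi)/t^2=0$ for every $\xi\in W^*$.
\end{lem}
\begin{proof}
We have $h^*\geq0$. If the conclusion fails, there are $\varepsilon>0$, $t_k\to\infty$ and $w_k\in W$ such that
$$\xi(w_k)-\frac{h(t_kw_k)}{t_k^2}\geq\varepsilon.$$
By \eqref{eq:normal}, $c\|w_k\|^2-C/t_k^2\leq h(t_kw_k)/t_k^2\leq\|\xi\|\|w_k\|$. Hence $(w_k)$ is bounded, and $h(t_kw_k)/t_k^2\leq M$ for some $M$. Passing to a subsequence, we may assume that $w_k$ converges weakly to some $w$. Then $\xi(w)\geq\varepsilon$, so $w\neq0$. For fixed $s\in\R$ and $t_k\geq|s|$, inequality \eqref{eq:scale} gives
$$h(sw_k)\leq\kappa\frac{s^2}{t_k^2}\,h(t_kw_k)\leq\kappa Ms^2.$$
Since $h$ is weakly lsc, $h(sw)\leq\kappa Ms^2$ for all $s$. So $w$ is a nonzero quadratic direction, a contradiction.
\end{proof}

\subsection{The Fenchel conjugate of a generalized convex polynomial}

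\begin{thm}\label{thm:conj}
Let $f\in\Gamma_0(H)$ be centred and let $D=\dom f^*$. Then $f\in\G_d$ if and only if $D$ is a linear subspace and
\begin{equation}\label{eq:conj}
f^*(u)=R(u)+h^*(Su)\qquad\forall u\in D,
\end{equation}
where $R$ is a nonnegative quadratic form on $D$, $(W,h)$ is a reduced pair and $S:D\to W^*$ is linear. In that case,
\begin{equation}\label{eq:R}
R(u)=\lim_{t\to\infty}\frac{f^*(tu)}{t^2}\leq f^*(u)\qquad\forall u\in D.
\end{equation}
If $H=\R^n$, then $f\in\G_d^{\fin}$ if and only if this holds with $\dim W<\infty$.
\end{thm}
\begin{proof}
$(\Rightarrow)$ Write $f=T\im g_0$ as in Corollary \ref{cor:centred}, with $g_0$ defined on $Y_0$. Let $(Y,g)$ and $J$ be given by Lemma \ref{lem:completion}. Then
$$f^*(u)=\sup_{y\in Y_0}\{\langle u,Ty\rangle-g(Jy)\}.$$
If $u\in D$, then $\langle u,Ty\rangle\leq f^*(u)+2C$ whenever $\|Jy\|\leq1$. Hence there is a unique $\xi_u\in Y^*$ with $\langle u,Ty\rangle=\xi_u(Jy)$ for all $y\in Y_0$. Conversely, if $u\in H$ admits such a functional $\xi_u$, then $f^*(u)=g^*(\xi_u)<\infty$, because $g$ is continuous and $J$ has dense range. Thus $D$ is a subspace and $u\mapsto\xi_u$ is linear. Proposition \ref{prop:split} gives \eqref{eq:conj} with $R(u)=R_0(\xi_u)$ and $Su=\xi_u|_W$. If $Y_0$ is finite-dimensional, so is $W$.

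$(\Leftarrow)$ Completing $D/\{R=0\}$ in the norm $\sqrt{2R}$, we obtain a Hilbert space $K$ and a linear map $S_0:D\to K$ with $R(u)=\frac12\|S_0u\|^2$. Put
$$Y=K\times W,\qquad g(z,w)=\tfrac12\|z\|^2+h(w),\qquad Lu=(S_0u,Su)\in Y^*.$$
Then $(Y,g)$ is a normal pair and $f^*=g^*\circ L$ on $D$. Since $f=f^{**}$,
\begin{equation}\label{eq:bidual}
f(x)=\sup_{u\in D}\{\langle x,u\rangle-g^*(Lu)\}.
\end{equation}
Consider the vector space
$$Z=\{(x,y)\in H\times Y:\langle x,u\rangle=(Lu)(y)\ \ \forall u\in D\}.$$
If $(x,y)\in Z$, then $f(x)\leq g(y)$ by \eqref{eq:bidual} and the Fenchel--Young inequality.

Conversely, let $x\in\dom f$, so that $\langle x,u\rangle\leq f(x)+g^*(Lu)$ for all $u\in D$. Scaling $u$ shows that $Lu=0$ implies $\langle x,u\rangle=0$. Hence $Lu\mapsto\langle x,u\rangle$ is a well-defined linear functional on $\ran L$, majorized by the finite convex function $f(x)+g^*$. By Fact \ref{fact:hb}, it extends to $Y^*$ with the same majorant. The extension is bounded by \eqref{eq:dualbounds}, so by reflexivity it is evaluation at some $y\in Y$. Then $(x,y)\in Z$ and
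$$g(y)=\sup_{\xi\in Y^*}\{\xi(y)-g^*(\xi)\}\leq f(x).$$
Therefore $f(x)=\inf\{g(y):(x,y)\in Z\}$ for every $x\in H$. This represents $f$ by the convex polynomial $(x,y)\mapsto g(y)$ on $Z$ and the linear map $(x,y)\mapsto x$, so $f\in\G_d$. If $H$ and $W$ are finite-dimensional, so is $Z$.

Finally, \eqref{eq:R} follows from Lemma \ref{lem:subquad} and $h^*\geq0$.
\end{proof}

\subsection{Characterizations of Moreau envelopes}

For a general convex function, a bound on growth says nothing about smoothness, as $|x|$ shows. Within $\G_d$, growth along rays determines the Lipschitz constant of the gradient.

\begin{thm}\label{thm:which}
Let $\varphi\in\G_d$ be finite on $H$ and let $r>0$. The following are equivalent:
\begin{itemize}
\item[(i)] $\liminf_{t\to\infty}\varphi(tx)/t^2\leq rq(x)$ for every $x\in H$;
\item[(ii)] $\varphi$ is differentiable and $\nabla\varphi$ is $r$-Lipschitz;
\item[(iii)] $\varphi=e_rf$ for some $f\in\G_d$.
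\end{itemize}
If these hold, $\varphi$ is centred, and $\varphi^*=R+h^*\circ S$ on $D=\dom\varphi^*$ as in Theorem \ref{thm:conj}, then $R\geq q/r$ on $D$, $\dom f^*=D$ and
\begin{equation}\label{eq:formula}
f^*=(R-q/r)+h^*\circ S\quad\text{on }D.
\end{equation}
If $H=\R^n$ and $\varphi\in\G_d^{\fin}$, then the function $f$ in (iii) belongs to $\G_d^{\fin}$.
\end{thm}
\begin{proof}
(iii)$\Rightarrow$(ii) This is Fact \ref{fact:env}.

(ii)$\Rightarrow$(i) This follows from $\varphi(x)\leq\varphi(0)+\langle\nabla\varphi(0),x\rangle+rq(x)$.

(i)$\Rightarrow$(iii) Suppose first that $\varphi$ is centred, and write $\varphi^*=R+h^*\circ S$ on $D$. For $u\in D$ and $t>0$,
$$\frac{\varphi^*(tu)}{t^2}\geq\frac{\|u\|^2}{r}-\frac{\varphi(tu/r)}{t^2}.$$
Take the upper limit as $t\to\infty$. By \eqref{eq:R} and (i),
$$R(u)\geq\frac{\|u\|^2}{r}-rq(u/r)=\frac{q(u)}r.$$
So $R-q/r$ is a nonnegative quadratic form on $D$. The function $\psi=\varphi^*-q/r$ is lsc because $q$ is continuous. It equals $(R-q/r)+h^*\circ S$ on $D$ and $\infty$ elsewhere, so it is convex and centred. Hence $f=\psi^*$ is a centred member of $\Gamma_0(H)$ with $f^*=\psi$, and Theorem \ref{thm:conj} gives $f\in\G_d$. By Fact \ref{fact:env}, $(e_rf)^*=\varphi^*$, so $e_rf=\varphi$. The same space $W$ serves for $\varphi$ and for $f$, and $f$ is unique by Lemma \ref{lem:unique}. This proves \eqref{eq:formula} and the statement about $\G_d^{\fin}$.

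In general, $\varphi$ is continuous, so we can choose $v\in\partial\varphi(0)$. The centred function $\varphi-\varphi(0)-\langle v,\cdot\rangle$ also satisfies (i), and so equals $e_rf_0$ with $f_0$ as above. Completing the square shows that $\varphi=e_rf$ for
$$f=f_0(\cdot+v/r)+\langle v,\cdot\rangle+\varphi(0)+q(v)/r,$$
and $f$ lies in the same classes as $f_0$.
\end{proof}

\subsubsection{The Moreau envelope $e_rf$ belongs to $\G_d$ $\Leftrightarrow$ $f$ belongs to $\G_d$}

We can now prove the main result. Neither convexity nor prox-boundedness of $f$ is assumed.

\begin{thm}\label{thm:main}
Let $H$ be a real Hilbert space, let $d\geq2$ be even and let $r>0$. For every proper, lsc function $f$ on $H$,
$$f\in\G_d\quad\Longleftrightarrow\quad e_rf\in\G_d.$$
More generally, for every $\rho<r$,
$$f+\rho q\in\G_d\quad\Longleftrightarrow\quad e_rf+\frac{r\rho}{r-\rho}\,q\in\G_d.$$
If $H=\R^n$, both equivalences also hold with $\G_d^{\fin}$ in place of $\G_d$.
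\end{thm}
\begin{proof}
$(\Rightarrow)$ If $f=A\im g$ with $g$ defined on $Y$, then
$$e_rf(x)=\inf\{g(y)+rq(z):(y,z)\in Y\times H,\ Ay+z=x\}.$$
This function is finite and continuous by Fact \ref{fact:env}, so it belongs to $\G_d$.

$(\Leftarrow)$ Let $\varphi=e_rf\in\G_d$ and fix $a\in\dom f$. Since $\varphi$ is proper and $\varphi\leq f(a)+rq(\cdot-a)$, it is finite and satisfies Theorem \ref{thm:which}(i). Hence $\varphi=e_r\tilde f$ for some $\tilde f\in\G_d$, and $f=\tilde f$ by Lemma \ref{lem:unique}.

When $H=\R^n$, both arguments preserve $\G_d^{\fin}$. For the second equivalence, apply the first to $f+\rho q$ with prox-parameter $r-\rho$, and use \eqref{eq:shift} together with invariance under dilations.
\end{proof}

The theorem can be stated without any reference to auxiliary variables.

\begin{cor}
A proper, lsc function $f$ on $\ell^2$ is an epilimit of continuous convex polynomials of degree at most $d$ if and only if $e_rf$ is a proper epilimit of such polynomials.
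\end{cor}
\begin{proof}
Combine Theorems \ref{thm:limits} and \ref{thm:main}.
\end{proof}

In degree two, the parameter $\rho$ accounts for all indefinite quadratic envelopes.

\begin{cor}\label{cor:two}
Let $f$ be proper and lsc on $H$. Then $e_rf$ is a continuous quadratic function, convex or not, if and only if $f+\rho q\in\G_2$ for some $\rho<r$.
\end{cor}
\begin{proof}
A continuous quadratic function becomes convex when a large multiple of $q$ is added, and $r\rho/(r-\rho)\to\infty$ as $\rho\uparrow r$. Now apply Theorem \ref{thm:main} and Proposition \ref{prop:two}.
\end{proof}

\begin{rem}
Let $d=2$ and $H=\R^n$. By Proposition \ref{prop:two}, the first equivalence of Theorem \ref{thm:main}, restricted to convex $f$, is the equivalence of Planiden and Wang. For $\varphi(x)=\frac r2\langle x,Mx\rangle+\langle b,x\rangle+c$ with $M$ positive semidefinite, Theorem \ref{thm:which}(i) says that $M$ is nonexpansive, which is their criterion. Their formula for $f$ corresponds to \eqref{eq:formula} with $W=\{0\}$.
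\end{rem}

The proof of $(\Rightarrow)$ in Theorem \ref{thm:main} works equally well for the kernel $\|\cdot\|^4$ when $d\geq4$. The converse does not.

\begin{ex}\label{ex:kernel}
There are $f\in\Gamma_0(\R)$ and $\lambda>0$ such that $f\ic\lambda|\cdot|^4\in\G_6$, although $f$ belongs to no class $\G_d$.
\end{ex}
\begin{proof}
Let $\psi(u)=u^2+|u|^{6/5}-\frac12|u|^{4/3}$. This function is $C^1$, and for $u\neq0$,
$$\psi''(u)=2+\tfrac6{25}|u|^{-4/5}-\tfrac29|u|^{-2/3}>0,$$
as one sees by treating $|u|\leq1$ and $|u|\geq1$ separately. So $\psi$ is convex and centred. Let $f=\psi^*$, and define $\lambda$ by $\lambda|\cdot|^4=(\frac12|\cdot|^{4/3})^*$. The finite convex function $f\ic\lambda|\cdot|^4$ has conjugate $u^2+|u|^{6/5}$. It is therefore the infimal convolution of positive multiples of $x^2$ and $x^6$, and belongs to $\G_6$. On the other hand, $\psi(tu)/t^2\to u^2$ as $t\to\infty$, while $\psi(u)<u^2$ for large $u$. By \eqref{eq:R}, $f\notin\G_d$ for every $d$.
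\end{proof}

\section{Applications}\label{sec:app}

\subsection{Stability and rigidity}

For convex functions, the main equivalence is stable under bounded perturbations, with no loss in the constant.

\begin{prop}
Let $f\in\Gamma_0(H)$, $r>0$ and $\varepsilon\geq0$. There is $\tilde f\in\G_d$ with $\tilde f-\varepsilon\leq f\leq\tilde f+\varepsilon$ if and only if there is $\varphi\in\G_d$ with $|e_rf-\varphi|\leq\varepsilon$ on $H$.
\end{prop}
\begin{proof}
Given $\tilde f$, take $\varphi=e_r\tilde f$. Given $\varphi$, condition (i) of Theorem \ref{thm:which} holds, so $\varphi=e_r\tilde f$ with $\tilde f\in\G_d$. Conjugating the inequalities and subtracting $q/r$ gives $\tilde f^*-\varepsilon\leq f^*\leq\tilde f^*+\varepsilon$. Conjugating once more completes the proof.
\end{proof}

Within $\G_d$, an envelope that is close enough to a quadratic at infinity must be quadratic.

\begin{thm}
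Let $f\in\G_d$ and $r>0$. Suppose that for every $x\in H$ there is $c_x\in\R$ such that
$$e_rf(tx)=c_xt^2+o\big(t^{d/(d-1)}\big)\qquad\text{as }t\to\infty.$$
Then $f\in\G_2$. For $d\geq4$, the statement is false with $O$ in place of $o$.
\end{thm}
\begin{proof}
Let $a$ minimize $F=f+rq$. The function $F(a+\cdot)-F(a)\in\G_d$ is centred and strongly convex. Its conjugate is therefore finite, and equals $R+h^*\circ S$ on all of $H$ by Theorem \ref{thm:conj}. By \eqref{eq:envconj},
$$e_rf(x)=rq(x)-R(rx)-r\langle a,x\rangle+F(a)-h^*(rSx).$$
Lemma \ref{lem:subquad} gives $c_x=rq(x)-R(rx)$. The hypothesis then says that $h^*(trSx)=o(t^{d/(d-1)})$, and \eqref{eq:dualbounds} forces $Sx=0$. So $e_rf$ is a continuous convex quadratic function, and $f\in\G_2$ by Theorem \ref{thm:main}.

For $f(x)=x^d$ on $\R$, we have $0\leq(f+rq)^*(u)\leq f^*(u)=O(|u|^{d/(d-1)})$. Hence $e_rf(x)=rq(x)+O(|x|^{d/(d-1)})$, although $f\notin\G_2$ when $d\geq4$.
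\end{proof}

\subsection{Invariance under conjugation}

Of the properties established in \cite{pw}, invariance under conjugation is special to degree two.

\begin{thm}\label{thm:selfdual}
Let $f\in\Gamma_0(H)$. Then $f$ and $f^*$ both belong to $\bigcup_d\G_d$ if and only if $f\in\G_2$.
\end{thm}
\begin{proof}
The operation \eqref{eq:centre} changes $f^*$ by a translation and an affine function, so we may assume that $f$ and $f^*$ are centred. For $d=2$ every reduced pair has $W=\{0\}$. Thus $f\in\G_2$ implies $f^*\in\G_2$, by Theorem \ref{thm:conj} and Proposition \ref{prop:two}.

Conversely, apply Theorem \ref{thm:conj} to $f$ and to $f^*$. We obtain quadratic forms $R\leq f^*$ on $\dom f^*$ and $R'\leq f$ on $\dom f$, given by the limits in \eqref{eq:R}. Let $x\in\dom f$ and $u\in\dom f^*$. Dividing $\langle tx,tu\rangle\leq f(tx)+f^*(tu)$ by $t^2$ and letting $t\to\infty$ gives
$$\langle x,u\rangle\leq R'(x)+R(u)\leq R'(x)+f^*(u).$$
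Hence $f(x)=f^{**}(x)\leq R'(x)$. So $f=R'$ on the subspace $\dom f$, and $f\in\G_2$.
\end{proof}

\subsection{Limits of nonconvex polynomials}\label{sec:nonconvex}

The last result explains why the approximating polynomials were taken to be convex. Without convexity, only two classes of prox-bounded limits occur on $\ell^2$.

\begin{thm}
Let $f$ be proper and lsc on $\ell^2$, and suppose that $f+\rho q$ is bounded below for some $\rho\in\R$.
\begin{itemize}
\item[(i)] The function $f$ is an epilimit of continuous polynomials of degree at most $3$ if and only if $e_rf$ is a continuous quadratic function for some $r>0$. In that case, degree $2$ suffices.
\item[(ii)] The function $f$ is always an epilimit of continuous polynomials of degree at most $4$.
\end{itemize}
\end{thm}
\begin{proof}
By Corollary \ref{cor:two}, the envelope condition in (i) means that $f+\sigma q\in\G_2$ for some $\sigma\in\R$. So none of the properties in question changes when a multiple of $q$ and a constant are added to $f$, and we may assume $f\geq0$.

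(i) If $f$ is such a limit, Lemma \ref{lem:limit}(b) gives $f=A\im g$, where $g\geq0$ has degree at most $3$. A nonnegative polynomial of degree at most $3$ is convex and has degree at most $2$, so $f\in\G_2$. Conversely, if $f+\sigma q\in\G_2$, apply Theorem \ref{thm:limits} and subtract $\sigma q$.

(ii) Let $(x_i,t_i)_{i\geq1}$ be dense in $\epi f$. For each $k$, choose linearly independent vectors $x_1^k,\ldots,x_k^k$ with $\|x_i^k-x_i\|\leq1/k$. Write $x=\sum_{i\leq k}\lambda_ix_i^k+z$ with $z$ orthogonal to these vectors, and set
$$p_k(x)=\sum_{i\leq k}t_i\lambda_i^2+M_k\Big[\sum_{i\leq k}\lambda_i^2(1-\lambda_i)^2+\Big(1-\sum_{i\leq k}\lambda_i\Big)^2+\|z\|^2\Big].$$
If $p_k(x)\leq k$, then the bracket is at most $k/M_k$. For large $M_k$, this forces $z$ to be close to $0$ and $\lambda$ to be close to a coordinate vector. We can therefore choose $M_k$ so that $p_k(x)\leq k$ implies
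$$\|x-x_i\|\leq2/k\quad\text{and}\quad p_k(x)\geq t_i-1/k\geq f(x_i)-1/k\qquad\text{for some }i\leq k.$$
Since $f$ is lsc, (E1) follows. Since $x_i^k\to x_i$ and $p_k(x_i^k)=t_i$, condition (E2) follows from Fact \ref{fact:closed}.
\end{proof}

\section{Conclusion}\label{sec:conc}

The convex generalized linear-quadratic functions are the first member of a scale of classes $\G_2\subseteq\G_4\subseteq\cdots$, which describe the epilimits of convex polynomials of bounded degree. On any real Hilbert space, a proper, lsc function and its Moreau envelope belong to exactly the same members of this scale. Above degree two the envelope is in general a partial minimum of a polynomial rather than a polynomial, but its growth along rays still determines the admissible prox-parameters. Closedness under proper epilimits also persists in every degree, whereas invariance under conjugation singles out degree two.

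\begin{thebibliography}{99}

\bibitem{bc} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

\bibitem{brezis} H.~Brezis. \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.

\bibitem{dalmaso} G.~Dal Maso. \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser, 1993.

\bibitem{fw} \emph{An extension of the Frank--Wolfe theorem}. Preprint, arXiv:2612.08692, 2026.

\bibitem{gjy} R.~Gonzalo, J.~A. Jaramillo and D.~Y\'a\~nez. Asymptotic smoothness, convex envelopes and polynomial norms. arXiv:1512.05407, 2015.

\bibitem{hu} J.-B. Hiriart-Urruty. The deconvolution operation in convex analysis: an introduction. \emph{Cybernet. Systems Anal.}, 30:555--560, 1994.

\bibitem{kmpv} P.~D. Khanh, B.~S. Mordukhovich, V.~T. Phat and L.~D. Viet. Generalized twice differentiability and quadratic bundles in second-order variational analysis. arXiv:2501.02067, 2025.

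\bibitem{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{pw} C.~Planiden and X.~Wang. Epiconvergence, the Moreau envelope and generalized linear-quadratic functions. arXiv:1909.04848, 2019.

\bibitem{pr} R.~A. Poliquin and R.~T. Rockafellar. Generalized Hessian properties of regularized nonsmooth functions. \emph{SIAM J. Optim.}, 6:1121--1137, 1996.

\bibitem{rs} M.~Reed and B.~Simon. \emph{Methods of Modern Mathematical Physics I: Functional Analysis}. Academic Press, revised edition, 1980.

\bibitem{rw} R.~T. Rockafellar and R.~J-B Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{ssw} L.~Slot, D.~Steurer and M.~Wiedmer. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440, 2025.

\bibitem{wang} X.~Wang. On Chebyshev functions and Klee functions. \emph{J. Math. Anal. Appl.}, 368:293--310, 2010.

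\end{thebibliography}
\end{document}
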